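# Dropout-Resilient Secure Collaborative Learning with Sublinear Communication per Round, and Lower Bounds for Arithmetic Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure collaborative learning lets $N$ clients train a model on their pooled data with information-theoretic privacy. The PICO framework spends $O(Nd)$ field symbols on each training round of a logistic model with $d$ parameters. We ask how far this can be lowered when a constant fraction of the clients collude and the sigmoid is replaced by a polynomial of fixed degree $r$. Suppose there are $M$ data points, with $d$ and $M/N$ at least of order $N$. After a one-time encoding, our protocols spend $O(C)$ symbols per round, offline messages included, where
$$C=\min\{\sqrt N\,M,\ \sqrt{NMd},\ N^{r/(r+1)}d\}.$$
They keep PICO's privacy guarantee and recovery threshold. We then prove lower bounds for arithmetic protocols that follow a fixed point-to-point schedule, accept every dataset over the field, and hold the model in a public linear sharing format between rounds. Shares may have any size, and data-dependent preprocessing is free. In this class $\Theta(C)$ is optimal if $r\le2$, if $M/N\ge d^{r-1}$, or if a round has one nonlinear stage, as PICO's does. In particular, the optimal cost in the worst case over $M$ is $\Theta(N^{r/(r+1)}d)$.

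## 1 INTRODUCTION

In privacy-preserving collaborative learning, data owners run gradient descent together and reveal only the final model. Every intermediate model stays secret shared. Computing a gradient raises the degree of the sharing, so the clients interact in each round to lower it again.

COPML (So et al., 2020) spends $O(N^2d)$ symbols on a round. PICO (Lu et al., 2023) reduces this to $O(Nd)$, so that each client sends a constant number of model-sized vectors.

**Is linear communication necessary?** In PICO, each client processes only an $O(1/N)$ fraction of the data, yet it handles a full-length share of the model. Packed secret sharing can hold the model in $O(d)$ symbols in total, which suggests that $O(d)$ per round might be possible. For round-by-round arithmetic protocols over point-to-point links, we show that the worst-case answer lies strictly between $d$ and $Nd$. The exponent of $N$ is set by the degree of the sigmoid approximation. For $r=1$, the degree used in PICO's experiments, the optimum is $\Theta(\sqrt N\min\{M,d\})$.

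**Contributions.** The protocols, which we call TILE, combine standard packing tools with block layouts. The main contribution is the lower bound, which faces two difficulties.

First, a client may hold a long share of the model, so short messages do not obviously limit what it can compute. We compose the Jacobians of several executions to show that privacy lets us pass, for the analysis, to shares about as short as the messages.

Second, a dataset may have far fewer parameters than the clients' local polynomials, so a direct count is too weak. We show instead that the dataset's moment tensor must lie in one of a few low-dimensional affine spaces, and that a random moment tensor does not.

For $T=\Theta(N)$ colluding clients, and in the parameter range of the abstract, the results are as follows.

- TILE costs $O(C)$ per round. This improves on PICO by a factor $\Omega(N^{1/(r+1)})$, although the one-time encoding can cost more (Theorems 1 and 2).
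- Arithmetic round protocols (Definition 1) need $\Omega(C)$ symbols if $r\le2$, if $M\le N^{1/3}d$, if $M/N\ge d^{r-1}$, or if they have one nonlinear stage. In the remaining cases, all with $r\ge3$, the gap is $O(N^{1/3-1/(r+1)})$ (Theorems 3 and 4).
- If such a protocol keeps the model Shamir shared, as PICO does, and $M\ge d$, then $\Omega(Nd)$ is necessary (Theorem 5). Within this class, any asymptotic improvement must change how the model is stored.

## 2 RELATED WORK

**Coded learning.** COPML and PICO build on Lagrange coded computing (Yu et al., 2019). Basaran et al. (2023) obtain linear communication for neural networks.

**Packed secret sharing** is due to Franklin and Yung (1992). Goyal et al. (2021) use it to evaluate a circuit with $O(1)$ amortized symbols per gate, which gives $O(Md)$ for a gradient. Zhang et al. (2026) pack matrix–vector products along the inner dimension, at a total cost of order $N$ per output entry. Our conversion step is the relay and randomness extraction method of Damgård and Nielsen (2007), used for sharing transformations as in Goyal et al. (2022). We claim no novelty for that step.

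**Block layouts** are classical in parallel computing, and Yu and Avestimehr (2020) place block products in Lagrange slots. Fractional powers of the processor count also appear in bounds for parallel tensor contractions (Solomonik et al., 2017; Al Daas et al., 2025). Those bounds concern prescribed families of algorithms with balanced work or storage. We restrict neither work nor storage, and privacy alone forces the computation to spread out.

**Lower bounds for secure computation.** Our round-by-round model is analogous to the gate-by-gate model of Damgård et al. (2016). Damgård et al. (2019, 2021) prove overheads linear in $N$ for general protocols near the maximal corruption threshold. Their overhead becomes constant when the threshold is lowered by a constant fraction of $N$, which is PICO's regime. Our bounds apply in that regime, but only to arithmetic protocols.

Bounding communication through derivatives goes back to Abelson (1980). Our partition of the clients into $\lceil N/T\rceil$ coalitions is inspired by the impossibility proof for multiplicative secret sharing of Barkol et al. (2010).

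## 3 PROBLEM FORMULATION

**Collaborative logistic regression.** Let $\mathbb F=\mathbb F_q$, where $q>r$ is an odd prime. Client $i$ holds $X_i\in\mathbb F^{m\times d}$ and labels $y_i\in\{0,1\}^m$. Stacking these gives $X$ and $y$, with $M=Nm$ rows. Fix a public polynomial $\hat g$ of degree exactly $r\ge1$ and a public nonzero $\eta\in\mathbb F$. A training round applies
$$F(w)=w-\eta X^\top(\hat g(Xw)-y).\tag{1}$$
Starting from a public $w^{(0)}$, the clients compute $w^{(J)}=F^J(w^{(0)})$. As in PICO's theoretical analysis, the arithmetic is exact and there is no truncation.

**Network and dropouts.** Links are private and point-to-point, and we count delivered field symbols. All clients are present when the data are encoded. Each later round has at most $D$ silent clients, known at its start and chosen independently of the data. Messages to a silent client are delivered when it returns.

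**Threat model.** A set $\mathcal T$ of at most $T$ honest-but-curious clients pools its views. We require PICO's guarantee,
$$I\big(\{X_i,y_i\}_{i\notin\mathcal T};\ \mathrm{view}_{\mathcal T}\ \big|\ \{X_i,y_i\}_{i\in\mathcal T},\,w^{(J)}\big)=0.\tag{2}$$

**Round protocols.** A *format* consists of finite-dimensional spaces $V_1,\dots,V_N$, a subspace $\mathcal S\subseteq V=\bigoplus_iV_i$, and a linear map $\pi:V\to\mathbb F^d$ with $\pi(\mathcal S)=\mathbb F^d$. It is public and independent of the data. An element $c\in\mathcal S$ is a sharing of $\pi c$, in which client $i$ holds $c_i\in V_i$.

**Definition 1.** An *arithmetic round protocol* for a format proceeds as follows. The clients receive states $\sigma=(\sigma_1,\dots,\sigma_N)$, whose joint distribution may depend arbitrarily on the dataset. Given shares $c$, they exchange symbols on a fixed schedule and output new shares. Each symbol or output coordinate produced by client $i$ is a polynomial in $c_i$ and the symbols it has received. The polynomial is an arbitrary function of $\sigma_i$. Write $\Phi_\sigma:V\to V$ for the composite polynomial map. We require two properties.

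- *Correctness.* For every dataset and every possible $\sigma$, the relations $\Phi_\sigma(c)\in\mathcal S$ and $\pi\Phi_\sigma(c)=F(\pi c)$ hold as formal polynomial identities in $c\in\mathcal S$.
- *Round privacy.* Fix any $w$, and let $c$ be a uniform sharing of $w$, independent of $\sigma$. For $|\mathcal T|\le T$, two datasets that agree on $\mathcal T$ give views of $\mathcal T$ within total variation distance $1/2$. A view consists of states, input shares and received symbols.

The protocol has *one nonlinear stage* if all its polynomials are affine, except those of one fixed set of simultaneously sent symbols. The *load* $b_i$ is the number of symbols that client $i$ sends or receives. The cost is $\frac12\sum_ib_i$.

Requiring formal identities is what makes the model arithmetic. They follow from ordinary correctness when $\deg\Phi_\sigma<q$, but the model does not cover online bit manipulation of field elements.

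A round of PICO fits Definition 1, with Shamir's format and one nonlinear stage. It costs $O(Nd)$ on point-to-point links if a relay decodes its broadcasts and forwards the results.

**Main problem.**

- *What is the least communication with which a private round can turn a sharing of $w$ into a sharing of $F(w)$?*

Table 1: Total communication, up to constant factors. The regimes are those in which each term of $C$ is smallest. PICO's one-time cost charges each broadcast once.

| Protocol | Regime | Per round | One-time cost $C_0$ |
|---|---|---|---|
| PICO | all | $Nd$ | $Md$ |
| TILE, sample layout | $M\le d$ | $\sqrt N\,M$ | $\sqrt N\,Md$ |
| TILE, grid layout | $d\le M\le N^{\frac{r-1}{r+1}}d$ | $\sqrt{NMd}$ | $Md$ |
| TILE, moment layout | $M\ge N^{\frac{r-1}{r+1}}d$ | $N^{\frac r{r+1}}d$ | $Nd^{r+1}$ |

## 4 TILE FRAMEWORK

Let $K\ge1$ and $\delta=K+T-1$. We assume PICO's recovery threshold and enough evaluation points:
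$$N\ge D+(2r+1)\delta+1,\qquad q\ge N+K.\tag{3}$$
Fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F$. A packed sharing of *width* $\ell$ is a polynomial $f$ with coefficients in $\mathbb F^\ell$. Client $i$ holds $f(\alpha_i)$, and the values $f(\beta_j)$ are its *slots*. Stated degrees of sharings are upper bounds.

A *fresh* sharing is uniform among the polynomials of degree $\delta$ with given slots. Any $T$ of its shares are uniform and independent of the slots. Applying a multilinear map to shares applies it slot by slot and adds the degrees. Below, unused slots are set to zero and blocks are padded with zeros.

**1. Conversion.** Let $f$ have degree $N-D-1$, width $\ell$ and slot vector $x$. Let $\Lambda:(\mathbb F^\ell)^K\to(\mathbb F^{\ell'})^K$ be a public affine map with linear part $\Lambda_0$. Conversion produces a degree-$\delta$ sharing with slots $\Lambda x$.

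**(Offline)** A *mask* is a uniform element of the vector space of pairs $(\rho,\rho')$ satisfying
$$\deg\rho\le N-D-1,\qquad\deg\rho'\le\delta,\qquad\mathrm{slots}(\rho')=\Lambda_0\,\mathrm{slots}(\rho).$$
Each of $N-D$ available clients deals a uniform pair. Every client multiplies the shares it received by the Vandermonde matrix $(\alpha_j^{\,t})$, where $0\le t<N-D-T$ and $j$ ranges over the dealers. This gives a batch of $N-D-T\ge K$ masks, each used once.

**(Online)** A set of $N-D$ available clients sends its shares of $f+\rho$ to an available relay, which interpolates $f+\rho$. The relay forms the polynomial $\psi$ of degree less than $K$ with slots $\Lambda(\mathrm{slots}(f+\rho))$, and sends $\psi(\alpha_i)$ to each client $i$. The output sharing is $\psi-\rho'$, whose slots are $\Lambda x$.

**2. Grid Layout.** Put $K_2=\min\{K,\lfloor\sqrt{d/m}\rfloor\}$ and $K_1=\lfloor K/K_2\rfloor$. Split every client's rows evenly among $K_1$ groups, and split the columns into $K_2$ groups. Index the slots by pairs $(a,a')$ of a row group and a column group.

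Each client deals fresh sharings of its blocks. Stacking them gives a data sharing with the block $X_{aa'}$ in slot $(a,a')$, and a label sharing with $y_{[a]}$ there. Bracketed subscripts denote groups. The model is a degree-$\delta$ sharing with $w_{[a']}$ in slot $(a,a')$. A round has three steps.

1. Multiply locally to get $X_{aa'}w_{[a']}$. Convert, summing over column groups, so that slot $(a,a')$ holds $(Xw)_{[a]}$.
2. Apply $\hat g$ entrywise and subtract the labels. Convert to degree $\delta$. Slot $(a,a')$ now holds $v_a=(\hat g(Xw)-y)_{[a]}$.
3. Multiply locally to get $X_{aa'}^\top v_a$. Convert, summing over row groups, so that slot $(a,a')$ holds block $a'$ of the gradient. Subtract $\eta$ times this sharing from the model.

**3. Sample Layout.** Split every client's rows evenly among $\kappa=\lfloor\sqrt K\rfloor$ groups, and index the slots by $(a,a')\in[\kappa]^2$. The clients deal sharings with $X_{[a]}$, with $X_{[a']}$, and with $y_{[a]}$ in slot $(a,a')$.

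The model has degree $2\delta$ and width $d$. Slot $(a,a')$ holds a vector $u_a$ that does not depend on $a'$, and $w=\sum_au_a$.

1. Multiply locally to get $X_{[a']}u_a$. Convert so that slot $(a,a')$ holds $\sum_jX_{[a]}u_j=(Xw)_{[a]}$.
2. Obtain $v_a$ as in the grid layout.
3. Subtract the local product $\eta X_{[a]}^\top v_a$ from the model. The product has degree $2\delta$ and its slots do not depend on $a'$, so no conversion is needed.

**4. Moment Layout.** Let $\bar w=(w,1)$. Client $i$ writes its gradient term $X_i^\top(\hat g(X_iw)-y_i)$ as $A^{(i)}(\bar w,\dots,\bar w)$ for an $r$-linear map $A^{(i)}$. Split the output and each argument into $\kappa=\lfloor K^{1/(r+1)}\rfloor$ blocks, and index the slots by $(a_0,\dots,a_r)\in[\kappa]^{r+1}$.

The clients deal and add fresh sharings, so that each slot holds the corresponding block of $A=\sum_iA^{(i)}$. The model has degree $\delta$, with the blocks of $w$ in its first $\kappa$ slots.

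1. Convert so that slot $(a_0,\dots,a_r)$ holds $(\bar w_{[a_1]},\dots,\bar w_{[a_r]})$.
2. Locally evaluate $A_{a_0\dots a_r}(\bar w_{[a_1]},\dots,\bar w_{[a_r]})$.
3. Convert to the model's format, summing over $a_1,\dots,a_r$. Subtract $\eta$ times the result from the model.

**Final Model Recovery.** The clients convert the model to a sharing with $w^{(J)}$ in the first slot and zero elsewhere. They open it to the relay, which announces $w^{(J)}$.

## 5 THEORETICAL ANALYSIS

Throughout, $r$ is fixed. We begin with the guarantees of TILE.

**Theorem 1.** *(Correctness and privacy) Under (3), TILE outputs $w^{(J)}$ and satisfies (2). Its rounds are arithmetic round protocols with one nonlinear stage.*

*Proof.* See Appendix A. □

**Theorem 2.** *(Communication complexity) Assume (3), $K=\Theta(N)$ and $m,d\ge K$. With the layout and $C_0$ of Table 1, the total offline and online communication of TILE is $O(C_0+JC)$.*

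*Proof.* See Appendix B. □

The lower bounds hold even without dropouts.

**Theorem 3.** *(Lower bound) Let $1\le T\le N/2$, $M\ge4$ and $d\ge4r+5$. Let $b$ be the $(T+1)$-th largest load in an arithmetic round protocol for any format. The following hold, with constants depending only on $r$ and $\lceil N/T\rceil$.*

*(a) $b=\Omega(\min\{M,d\}/\sqrt N)$.*

*(b) If $M\ge2d$ and $2\le s\le r$, then $b=\Omega(\min\{(md)^{1/s},\ dN^{-1/(s+1)}\})$.*

*(c) If $M\ge2d$, $r\ge2$ and the protocol has one nonlinear stage, then $b=\Omega(\min\{\sqrt{md},\ dN^{-1/(r+1)}\})$.*

*Proof.* See Appendices C–E. □

**Theorem 4.** *(Optimal cost per round) Assume the conditions of Theorem 2 and $T=\Theta(N)$. The least cost of an arithmetic round protocol, over all formats, is $\Theta(C)$ if $r\le2$, if $M\le N^{1/3}d$, or if $m\ge d^{r-1}$. Otherwise it lies between $\Omega(C/N^{1/3-1/(r+1)})$ and $O(C)$. Among protocols with one nonlinear stage, it is always $\Theta(C)$.*

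*Proof.* TILE gives the upper bounds. Every protocol costs at least $(T+1)b/2=\Omega(Nb)$. Theorem 3(a) settles the cases $M<2d$ and $r=1$.

In all other cases, part (b) with $s=2$ gives cost $\Omega(\min\{\sqrt{NMd},N^{2/3}d\})$. This is $\Omega(C)$ if $r=2$ or $M\le N^{1/3}d$. It is always within the stated factor, because $C\le N^{r/(r+1)}d$. If $m\ge d^{r-1}$, then $(md)^{1/r}\ge d$, and part (b) with $s=r$ gives $\Omega(N^{r/(r+1)}d)$. Part (c) gives the last statement. □

**Theorem 5.** *(Shamir-shared models) Let $1\le T\le N/2$. An arithmetic round protocol whose format is coordinatewise degree-$T$ Shamir sharing costs at least*
$$\frac{(N-T)\min\{d,\lceil M/2\rceil\}}{4\lceil N/T\rceil}.$$

*Proof.* See Appendix F. □

**Remark 1.** *Theorem 2 also holds in PICO's accounting, which charges a broadcast once. The lower bounds need every delivery to be charged. Indeed, free preprocessing can supply packed sharings of a uniform vector $u$ and of the coefficients of $z\mapsto F(z-u)$. A relay then collects and broadcasts $w+u$, and each client evaluates its shares at that point. Only $O(d+N)$ symbols are sent, although every client reads $d$.*

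## 6 CONCLUSION

For arithmetic round protocols with a constant fraction of colluding clients, PICO's $Nd$ can be lowered to $N^{r/(r+1)}d$ and, on large datasets, no further. The exact cost remains open for $r\ge3$ and intermediate dataset sizes when several nonlinear stages are allowed. Our lower bounds do not cover non-arithmetic protocols, data-dependent formats, restricted families of datasets, or protocols that skip the intermediate models.

## SUPPLEMENTARY MATERIAL

## A CORRECTNESS AND PRIVACY

**Correctness.** Every converted sharing has degree at most $\max\{3,r+1\}\delta$, which is at most $N-D-1$ by (3). Every interpolation therefore succeeds. The slot values listed in Section 4 then give (1), identically in the input sharing, and the output is in the input's format. Given the states, the only nonlinear symbols are those sent to the relay just after evaluating $\hat g$ or $A$.

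**Privacy.** Choose a set $\mathcal T'\supseteq\mathcal T$ of size $T$. We simulate the view of $\mathcal T$, together with all shares held by $\mathcal T'$, from the data of $\mathcal T$ and $w^{(J)}$.

*Data.* Generate the sharings dealt by $\mathcal T$ honestly. The shares of $\mathcal T'$ in the other data sharings are uniform.

*Masks.* In each batch, choose $T$ dealers that include all dealers in $\mathcal T$, and generate their pairs honestly. The remaining columns of the Vandermonde matrix are invertible. Hence, conditionally on those $T$ pairs, the output masks are independent and uniform. Sample the mask shares of $\mathcal T'$. Inverting the same matrix gives the shares it received from the remaining dealers.

*Conversions.* The shares of $\rho'$ at $\mathcal T'$ are uniform and independent of $\rho$. The input $f$ depends only on the data sharings and earlier masks. So, given $f$ and the view so far, $f+\rho$ is uniform among polynomials of degree $N-D-1$ with the known values at $\mathcal T'$. Sample it accordingly. It determines every message of the conversion.

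*Recovery.* The opened polynomial has degree $K+T-1$. It is determined by its $K$ slots and the $T$ simulated shares.

This proves (2). The final model is used only in the last step, so the same simulation gives round privacy with distance zero. □

## B COMMUNICATION COMPLEXITY

A conversion costs $O(N(\ell+\ell'))$ online. A batch of at least $K$ masks costs $O(N^2(\ell+\ell'))$. Thus $J$ conversions of one type cost $O((J+N)N(\ell+\ell'))$.

Since $m,d\ge K$, padding changes sizes by constant factors only. In the grid regime we have $1\le d/m\le N$, so $K_2=\Theta(\sqrt{d/m})$ and $K_1K_2=\Theta(N)$. The widths are as follows.

| Layout | Width in a round's conversions | Width of each client's dealt data |
|---|---|---|
| Sample | $O(M/\sqrt N)$ | $O(md/\sqrt N)$ |
| Grid | $O(M/K_1+d/K_2)=O(\sqrt{md})$ | $O(md/N)$ |
| Moment | $O(dN^{-1/(r+1)})$ | $O(d^{r+1}/N)$ |

Multiplying the conversion width by $N$ gives $O(C)$. Multiplying the data width by $N^2$ gives $O(C_0)$. Incomplete batches and final recovery add $O(N^2d)$, which is $O(C_0)$ because $m,d\ge K$. □

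## C FROM SHORT MESSAGES TO SHORT SHARES

Fix an arithmetic round protocol with $1\le T\le N/2$. Set all labels to zero, and put
$$k=\lceil N/T\rceil,\qquad n=\min\{d,\lceil M/2\rceil\}.$$
At least $\lceil M/2\rceil$ rows lie outside any coalition. Rows that we do not specify are zero.

Identify $\mathbb F^n$ with the first $n$ coordinates of $\mathbb F^d$. Let $Q$ be the projection onto them, and let $P_i$ be the projection of $V$ onto $V_i$. For $1\le s\le r$, fix $\tau_s$ with $\hat g^{(s)}(\tau_s)\ne0$. Such a point exists because $q>r$ is prime.

An *execution at $w$* is a possible pair $(\sigma,c)$ with $c\in\mathcal S$ and $\pi c=w$.

**Lemma 1.** *Fix $w$ and a coalition $\mathcal T$. Let $X$ be a random dataset that is zero on the rows of $\mathcal T$. There is a fixed view of $\mathcal T$ that occurs in an execution at $w$ for the zero dataset and, with probability at least $1/2$ over $X$, also in one for $X$.*

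*Proof.* Draw a view using the zero dataset. By round privacy, it is possible for each fixed $X$ with probability at least $1/2$. Average over $X$ and fix the best view. □

**Lemma 2.** *There are linear maps $E:\mathbb F^n\to\mathcal S$ and $R:V\to\mathbb F^n$ such that $\pi Ez=z$ for all $z$, $R=Q\pi$ on $\mathcal S$, and for every $i$,*
$$\operatorname{rank}(P_iE)\le2kb_i,\qquad\operatorname{rank}(RP_i)\le2kb_i.$$

*Proof.* **One execution.** Write the Jacobian of $\Phi_\sigma$ at $c$ as $B+\Gamma$. Here $B$ is block diagonal. Its $i$-th block is the derivative of client $i$'s output with respect to $c_i$, with received symbols held fixed. This block is determined by client $i$'s view. The term $\Gamma$ is the contribution through messages.

Client $i$ receives at most $b_i$ symbols, so $\operatorname{rank}(P_i\Gamma)\le b_i$. Next consider the derivatives with respect to $c_i$ of the at most $b_i$ polynomials that it sends. A direction in $V_i$ annihilated by all of them changes no symbol to first order, by induction along the schedule. Hence $\operatorname{rank}(\Gamma P_i)\le b_i$.

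Differentiating the correctness identities shows that $B+\Gamma$ maps $\mathcal S$ into $\mathcal S$, and that on $\mathcal S$,
$$\pi(B+\Gamma)=\big(I-\eta X^\top\operatorname{diag}(\hat g'(Xw))X\big)\pi.\tag{4}$$

**Two executions per coalition.** Partition the clients into coalitions $\mathcal T_1,\dots,\mathcal T_k$ of size at most $T$. Take $w=(\tau_1,\dots,\tau_1)$. For each $j$, consider the dataset with the unit vectors $e_1,\dots,e_n$ as rows outside $\mathcal T_j$. By Lemma 1, this dataset and the zero dataset have executions at $w$ with the same view of $\mathcal T_j$.

Subtract the first execution's Jacobian from the second's, and divide by $\eta\hat g'(\tau_1)$. The result $\Delta_j=B_j+\Gamma_j$ has three properties:

- $B_j$ is block diagonal, and its blocks at $\mathcal T_j$ vanish.
- $P_i\Gamma_j$ and $\Gamma_jP_i$ have rank at most $2b_i$.
- $\Delta_j\mathcal S\subseteq\mathcal S$, and by (4), $\pi\Delta_j=Q\pi$ on $\mathcal S$.

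**Composition.** Let $\Pi=\Delta_1\cdots\Delta_k$. Then $\Pi\mathcal S\subseteq\mathcal S$ and $\pi\Pi=Q\pi$ on $\mathcal S$. Every client belongs to some $\mathcal T_j$, so $B_1\cdots B_k=0$. Telescoping from either end gives
$$\Pi=\sum_{j=1}^kB_1\cdots B_{j-1}\Gamma_j\Delta_{j+1}\cdots\Delta_k=\sum_{j=1}^k\Delta_1\cdots\Delta_{j-1}\Gamma_jB_{j+1}\cdots B_k.$$
Each $P_i$ commutes with each $B_j$. The first sum therefore gives $\operatorname{rank}(P_i\Pi)\le2kb_i$, and the second gives $\operatorname{rank}(\Pi P_i)\le2kb_i$.

Choose a linear map $E_0:\mathbb F^n\to\mathcal S$ with $\pi E_0z=z$. Then $E=\Pi E_0$ and $R=Q\pi\Pi$ have the required properties. □

## D MOMENT TENSORS AVOID SMALL SUBSPACES

**Lemma 3.** *Let $p\ge4$ and $q\ge s+1$. Let $Y=\sum_{l=1}^La_{l,0}\otimes\cdots\otimes a_{l,s}$, where the $a_{l,j}\in\mathbb F^p$ are independent and uniform. If an affine subspace $U$ satisfies $\dim U+(L-1)p<(p/2)^{s+1}$, then $\Pr[Y\in U]\le q^{-Lp/4}$.*

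*Proof.* Put $\epsilon=q^{-p/2}$. For a linear subspace $W\subseteq(\mathbb F^p)^{\otimes(s+1)}$, call $(a_1,\dots,a_s)$ *bad for $W$* if
$$\dim\{a_0:a_0\otimes a_1\otimes\cdots\otimes a_s\in W\}\ge p/2.$$
We claim that if the fraction of bad tuples exceeds $s\epsilon$, then $\dim W\ge(p/2)^{s+1}$.

For $s=0$ this is the definition. For $s\ge1$, let $W_a=\{Z:Z\otimes a\in W\}$. For more than an $\epsilon$ fraction of the vectors $a$, the fraction of tuples bad for $W_a$ exceeds $(s-1)\epsilon$. Otherwise the overall fraction would be at most $s\epsilon$. By induction, $\dim W_a\ge(p/2)^s$ for these $a$. There are more than $q^{p/2}$ of them, so they include more than $p/2$ linearly independent vectors. The corresponding spaces $W_a\otimes a$ form a direct sum inside $W$. This proves the claim.

Now let $W_0$ be the linear subspace parallel to $U$, and define
$$W_l=W_{l-1}+\mathbb F^p\otimes a_{l,1}\otimes\cdots\otimes a_{l,s},\qquad\gamma_l=\dim W_l-\dim W_{l-1}.$$
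For $l\le L$ we have $\dim W_{l-1}<(p/2)^{s+1}$. Given the earlier tuples, the $l$-th tuple is therefore bad for $W_{l-1}$ with probability at most $s\epsilon$. If it is not bad, then $\gamma_l>p/2$. Hence
$$\mathbb E[q^{-\gamma_l}\mid\text{earlier tuples}]\le(s+1)\epsilon\le q^{1-p/2}\le q^{-p/4}.$$
Given all $a_{l,j}$ with $j\ge1$, the class of $Y$ modulo $W_0$ is uniform on $W_L/W_0$. So $\Pr[Y\in U]\le\mathbb E\,q^{-\sum_l\gamma_l}\le q^{-Lp/4}$. □

## E LOWER BOUND

**Local polynomials.** Fix $E$ and $R$ from Lemma 2. For an execution $(\sigma,c)$ at $w$, correctness gives the formal identity
$$G(z):=Q\big(F(w+z)-F(w)\big)=R\big(\Phi_\sigma(c+Ez)-\Phi_\sigma(c)\big),\qquad z\in\mathbb F^n.\tag{5}$$
Client $i$'s input changes by $P_iEz$, which is determined by at most $2kb_i$ fixed linear forms in $z$. Likewise, $R$ reads at most $2kb_i$ fixed linear forms of its output.

Measure every quantity by its difference from its value at $z=0$. Client $i$'s role in (5) is then described by *local polynomials* with no constant term. These express its sent symbols and output forms in terms of its received symbols and input forms. There are at most $(2k+1)b_i$ of them, in at most $(2k+1)b_i$ variables. They are determined by client $i$'s view. The way they are composed to give $G$ is the same in every execution.

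Let $\mathcal T$ consist of the $T$ clients with the largest loads, and put $h=(2k+1)b$. A view of $\mathcal T$ fixes all local polynomials of $\mathcal T$. The remaining local polynomials have, in total, at most
$$Nh^{j+1}\quad\text{coefficients of degree }j.\tag{6}$$

**Part (a).** Let $n_1=\lfloor n/2\rfloor$ and $w=\tau_1(e_1+\dots+e_{n_1})$. Outside $\mathcal T$, place the rows $x_l=e_l+a_l$ for $l\le n_1$, where the $a_l$ are independent and uniform on the span of $e_{n_1+1},\dots,e_n$.

Since $x_l\cdot w=\tau_1$, the linear part of $G$ is $I-\eta\hat g'(\tau_1)\sum_lx_lx_l^\top$. Its off-diagonal block determines every $a_l$. So the $q^{\lfloor n^2/4\rfloor}$ datasets give distinct linear parts.

By Lemma 1, at least half of these datasets admit executions with one common view of $\mathcal T$. In those executions, the linear part of $G$ is determined by at most $Nh^2$ coefficients. Hence $q^{Nh^2}\ge\frac12q^{\lfloor n^2/4\rfloor}$. As $q\ge3$, this implies
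$$Nh^2\ge\lfloor n^2/4\rfloor.$$
Since $n\ge2$, part (a) follows, and also $h\ge1$.

**A hard distribution for (b) and (c).** Now $M\ge2d$, so $n=d$. Fix $2\le s\le r$ and put
$$p=\Big\lfloor\frac{d-1}{s+1}\Big\rfloor\ge4,\qquad L=\min\Big\{\lceil M/2\rceil,\ \big\lceil p^s/2^{s+2}\big\rceil\Big\}.$$
Take $w=\tau_se_1$. Outside $\mathcal T$, place the rows
$$x_l=(1,a_{l,0},\dots,a_{l,s},0,\dots,0),\qquad l\le L,$$
with independent uniform $a_{l,j}\in\mathbb F^p$. The degree-$s$ part of $G$ is
$$-\frac{\eta\hat g^{(s)}(\tau_s)}{s!}\sum_lx_l\,(x_l\cdot z)^s.$$
Keep the outputs in block $0$, and the monomials with one variable from each of blocks $1,\dots,s$. Their coefficients form $-\eta\hat g^{(s)}(\tau_s)Y$, where $Y$ is the tensor of Lemma 3. Thus $Y$ is a fixed linear function of the degree-$s$ part of $G$. Fix the view of $\mathcal T$ that Lemma 1 gives for this distribution.

**Covering by affine spaces.** Let $f=\sum_{j\ge1}f_j$ be a local polynomial, and let $u=\sum_{j\ge1}u_j$ be its argument vector as a polynomial in $z$. Subscripts denote homogeneous parts. The parts of $f(u)$ of degree below $s$ involve only $f_j$ and $u_j$ with $j<s$. Its degree-$s$ part is
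$$f_1(u_s)+f_s(u_1)+\big(\text{terms involving only }f_j,u_j\text{ with }j<s\big).\tag{7}$$

Fix all local coefficients of degree below $s$. By induction along the schedule, all parts of degree below $s$ are then fixed. These include every $f_1$ and $u_1$, because $s\ge2$. By (7) and a second induction, every degree-$s$ part is an affine function of the local coefficients of degree $s$.

By (6), with probability at least $1/2$ the tensor $Y$ therefore lies in a fixed union of at most $q^\nu$ affine spaces, each of dimension at most $Nh^{s+1}$, where
$$\nu=(s-1)Nh^s.$$

If the protocol has one nonlinear stage, we may take $\nu=Nh^2$. In that case the arguments of each nonlinear polynomial are linear in $z$, so its degree-$s$ part is just $f_s(u_1)$. All later operations are linear. It thus suffices to fix the coefficients of degree one.

**Counting.** If $Nh^{s+1}>\frac12(p/2)^{s+1}$, then $h=\Omega(dN^{-1/(s+1)})$.

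Otherwise Lemma 3 applies to each affine space in the union, because $(L-1)p<\frac12(p/2)^{s+1}$. A union bound gives $\frac12\le q^{\nu-Lp/4}$, and so
$$2\nu\ge\nu+1\ge Lp/4.$$
There are two cases.

- If $L=\lceil M/2\rceil$, then $\nu=\Omega(Nmd)$. This gives $h=\Omega((md)^{1/s})$ in general, and $h=\Omega(\sqrt{md})$ with one nonlinear stage.
- If $L=\lceil p^s/2^{s+2}\rceil$, then $\nu=\Omega(d^{s+1})$. Since $\nu\le sNh^{s+1}$, we again get $h=\Omega(dN^{-1/(s+1)})$.

As $b=h/(2k+1)$, this proves (b). Taking $s=r$ proves (c). □

## F SHAMIR-SHARED MODELS

In this format, $\mathcal S$ consists of the evaluations of vector polynomials of degree at most $T$ at distinct nonzero points $\alpha_1,\dots,\alpha_N$. The map $\pi$ returns the value at zero.

Apply Lemma 2 and keep the first $n$ coordinates of each share. The map $E$ then defines an $n\times n$ matrix polynomial $H$ of degree at most $T$, with $H(0)=I$ and $\operatorname{rank}H(\alpha_i)\le2kb_i$.

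The determinant of $H$ is nonzero and has degree at most $Tn$. It vanishes at $\alpha_i$ to order at least $n-\operatorname{rank}H(\alpha_i)$, because after a constant change of basis that many columns vanish there. Hence $\sum_i(n-2kb_i)\le Tn$, which gives
$$\frac12\sum_ib_i\ge\frac{(N-T)n}{4k}.\qquad\square$$
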